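# The Cost of Tuning Nested Risk Measures for Dynamic Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested mean-CVaR is often used as a tuning device: risk-aversion is raised until the optimal policy meets a practical service target. Jiang and Powell studied whether this moves the risk of undercharging an electric vehicle in the right direction. We ask what it costs. We consider on/off charging under mean-reverting, seasonal prices with jumps. A fixed fraction of a $T$-period reservation is needed for charging, and the compensation for a shortage is high enough to make a nearly full charge worthwhile. Any fixed positive target for the undercharge probability below its limiting risk-neutral value can be met at an extra expected cost of $O(1)$ as $T\to\infty$. If the same mean-CVaR measure is used in every period, with its level in a compact subset of $(0,1)$, then the best tuning costs $(K+o(1))\,T/\log^2T$. We identify the constant $K>0$ and the asymptotically optimal parameters. Applying risk-aversion only in a bounded number of final periods restores the $O(1)$ cost.

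## 1 Introduction

Nested risk measures preserve the Bellman recursion of a Markov decision process (MDP) (Ruszczyński, 2010), but their values are hard to interpret. A common response is to fix one mixture of expectation and conditional value at risk (CVaR), use it in every period, and adjust its weight $\lambda$ and level $\alpha$ until the simulated policy is acceptable (Philpott and de Matos, 2012; Shapiro et al., 2013).

Jiang and Powell (2016) formalize this procedure for electric vehicle (EV) charging. Their *base model* optimizes expected profit under a constraint on a practical risk metric, and the risk-averse MDP supplies candidate policies. For fast chargers they prove *compatibility*: more risk-aversion never increases a practical risk that is monotone in the charge level. They select $(\lambda,\alpha)$ numerically and leave open how the selected parameters relate to the base model.

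**Motivation.** A compatible family of policies can still be an expensive way to reduce risk. We therefore ask: *how much more does the best tuned policy cost than a solution of the base model?*

**Problem Overview.** A vehicle is parked for $T$ periods and needs $\lfloor z_0T\rfloor$ periods of charging. The risk-neutral policy waits for low prices, and its probability of undercharging stays bounded away from zero as $T$ grows. The manager wants to lower this probability to $\varepsilon$. We measure the cost of doing so from the risk-neutral optimum.

**Related Work.** Several of our tools are established. The role of comonotonic risk measures in monotone MDPs is studied by Bäuerle and Glauner (2022), and Schur et al. (2019) reduce nested-CVaR pricing to a risk-neutral problem with modified probabilities. Our recursion for marginal values goes back to Derman et al. (1972). Zhu et al. (2025) give a risk-averse recursion of this kind for EV fleets facing independent prices. Fluid bounds are standard in revenue management (Gallego and van Ryzin, 1994), and the ratio of remaining demand to remaining time is central to the analysis of the multisecretary problem (Arlotto and Gurvich, 2019; Bray, 2019).

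The accuracy of surrogates has been studied in other senses. Iancu et al. (2015) compare the values of nested and static risk measures, and Deo and Murthy (2025) quantify the conservatism of CVaR approximations to static chance constraints. Stadje (2010) rescales one-step risk measures to obtain continuous-time limits. We know of no earlier result giving the cost of meeting a service target by tuning a nested risk measure.

**Our Results.** The following hold as $T\to\infty$ in the model of Section 2, under Assumptions 1 and 2, with $\alpha$ in a compact subset of $(0,1)$.

- Practical risk is governed by $\lambda\log T$. When $\lambda$ is of order $1/\log T$, the customer faces the risk of a risk-neutral policy with a smaller charging demand, which we compute (Theorem 1, which allows for jumps of the limiting risk curve).
- In this range, the extra expected cost is an explicit multiple of $\lambda^2T$ (Theorem 2).
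- For a target below the risk-neutral risk, the best time-homogeneous tuning costs $(K+o(1))T/\log^2T$. The base model costs $O(1)$, as does a nested measure that is risk-averse only near the deadline (Theorem 3).
- For independent, identically distributed prices, the lowest available CVaR level is asymptotically optimal (Corollary 1).

Section 2 gives the model, and Section 3 analyzes the policy. Section 4 computes its practical metrics, and Section 5 optimizes them. Proofs omitted from the text are in Appendix A.

## 2 Mathematical Formulation

### 2.1 The Charging Model

We count time backward. Decisions are made in periods $n=T,\dots,1$, the customer returns in period $0$, and compensation is settled in period $-1$. Prices follow
$$P_n=g_n+Y_n,\qquad Y_{n-1}=aY_n+\xi_{n-1},\qquad Y_T=y_0 .$$
Here $a\in[0,1)$, the sequence $(g_n)$ has period $m$, and the $\xi_n$ are independent copies of a variable $\xi$ whose density $w$ is a finite mixture of normal densities. This includes the discretized jump-diffusion of Jiang and Powell (2016).

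Let $Y_\infty=\sum_{i\ge0}a^i\xi^{(i)}$, where the $\xi^{(i)}$ are independent copies of $\xi$. The *long-run price* is $P_\infty=g_U+Y_\infty$, with $U$ independent and uniform on $\{1,\dots,m\}$. Write $F$ for its distribution function and $f$ for its density, which is bounded, continuous and positive.

The charger is on or off, so $x_n\in\{0,1\}$. The shortage at the start of period $n$ is $H_n$, with
$$H_T=\lfloor z_0T\rfloor,\qquad H_{n-1}=H_n-x_n\ge0 .$$
Jiang and Powell also allow intermediate charging rates. We use their compensation $\Gamma(H_0,Y_{-1})$, where
$$\Gamma(h,y)=p_{\rm ref}\,h\,[1+\gamma_Hh+\gamma_Y(y)],\qquad p_{\rm ref}>0,\quad\gamma_H\ge0 .$$

**Assumption 1.** The function $\gamma_Y$ is nonnegative, nondecreasing and $L$-Lipschitz, with $p_{\rm ref}La^2<1$.

**Assumption 2.** We have $0<z_0<\bar z:=F(\bar\theta)$, where $\bar\theta=\infty$ if $\gamma_H>0$ and $\bar\theta=p_{\rm ref}$ if $\gamma_H=0$.

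Assumption 1 is a strict version of their Lipschitz condition. Assumption 2 makes a nearly full charge worthwhile. When $\gamma_H>0$, it only says that $0<z_0<1$. We write $\theta_0=F^{-1}(z_0)$.

### 2.2 The Base Model

Fix an integer tolerance $j\ge0$. The expected cost and the practical risk of a policy $\pi$ are
$$J_T(\pi)=\mathbf E\Big[\sum_{n=1}^Tx_nP_n+\Gamma(H_0,Y_{-1})\Big],\qquad \mathsf R_T(\pi)=\mathbf P(H_0>j).$$
We omit the access fee, which does not depend on the policy. The base model minimizes $J_T(\pi)$ subject to $\mathsf R_T(\pi)\le\varepsilon$. The unconstrained minimum is denoted $J_T^0$.

### 2.3 The Risk-Averse MDP

Fix a nonempty compact set $\mathcal A\subset(0,1)$, for example $[0.05,0.95]$. For $\alpha\in\mathcal A$ and weights $\lambda_n\in[0,1]$, let $\rho_n=(1-\lambda_n)\mathbf E+\lambda_n\mathrm{CVaR}_\alpha$. The Bellman recursion starts from $V_0(h,y)=\rho_0[\Gamma(h,ay+\xi)]$ and reads
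$$\tilde V_n(h,y)=\rho_n[V_{n-1}(h,ay+\xi)],\qquad V_n(h,y)=\min_{x\in\{0,1\},\,x\le h}\big\{x(g_n+y)+\tilde V_n(h-x,y)\big\}.$$
The marginal value of energy is $M_n(h,y)=\tilde V_n(h,y)-\tilde V_n(h-1,y)$, with $M_n(0,y)=-\infty$. The *nested policy* charges exactly when $P_n\le M_n(H_n,Y_n)$.

Unless stated otherwise, the weights are *time-homogeneous*: $\lambda_n=\lambda$ for all $n$. We then identify the policy with $\beta=(\lambda,\alpha)$. A superscript $0$ marks the risk-neutral case.

## 3 Structure of the Policy over Long Reservations

The positive constants $c,C$ may depend on the model, on $z_0$, on $\mathcal A$ and on the fixed quantities named in a statement. They do not depend on $T$, $n$ or $\beta$.

In this section and in Theorem 1, we allow any *regular start*. This means that $Y_T$ may be random, provided that it is independent of the subsequent innovations and each of its moments is bounded uniformly in $T$. Constants may depend on these bounds.

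Define the density
$$w_\beta(u)=w(u)\Big[1-\lambda+\frac{\lambda}{1-\alpha}\mathbf 1_{\{u>\mathrm{VaR}_\alpha(\xi)\}}\Big].$$

**Proposition 1 (Marginal Values).** *For arbitrary weights $(\lambda_n)$:*

*(i) $V_n$ and $\tilde V_n$ are the value functions of the risk-neutral problem in which each $\xi_{s-1}$ has density $w_{(\lambda_s,\alpha)}$.*

*(ii) For $h\ge1$, $M_n(h,y)$ is nondecreasing in $h$ and $y$, and Lipschitz in $y$ with constant $\max\{a,p_{\rm ref}La^2\}<1$.*

*(iii) For $h\ge1$, $0\le M_n(h,y)-M_n^0(h,y)\le Cn\max_s\lambda_s$.*

By (ii), the policy charges at shortage $h\ge1$ exactly when $Y_n$ is at most a finite *cutoff* $y_n(h)$. Since the shortage moves in steps of at most one, $H_{n-1}$ is a nondecreasing function of $(H_n,Y_n)$. In particular, two runs of a policy on the same prices never cross.

Let $\mathbf P^\beta$ be the law under which all innovations have density $w_\beta$, and let $F_\beta$ be the corresponding distribution function of $P_\infty$. The first-order effect of risk-aversion is described by
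$$D_\alpha(\theta)=\sum_{i\ge0}\Big[F(\theta)-\mathbf P\big(P_\infty\le\theta\,\big|\,\xi^{(i)}>\mathrm{VaR}_\alpha(\xi)\big)\Big],\qquad d_\alpha(z)=D_\alpha(F^{-1}(z)).$$

**Lemma 1 (Distortion of the Long-Run Price).** *The function $D_\alpha(\theta)$ is bounded, positive and jointly continuous on $\mathcal A\times\mathbb R$. Moreover, uniformly in $\alpha\in\mathcal A$:*

*(i) For all $\lambda\in[0,1]$, $F_\beta$ has density at most $C$, and $F-F_\beta\ge c\lambda$ on any compact set of prices.*

*(ii) For $\lambda\le1/2$, $F_\beta$ has density at least $c$ on any compact set of prices.*

*(iii) As $\lambda\to0$, $F(F_\beta^{-1}(z))=z+\lambda d_\alpha(z)+o(\lambda)$ uniformly on compact subsets of $(0,1)$.*

Put $\ell_n=\lceil\sqrt n\,\rceil$. Let $\Omega_N$ be the event that, for every $n\in[N,T]$,
$$|Y_n|\le n^{1/6}\qquad\text{and}\qquad\sup_\theta\Big|\sum_{s=n-\ell_n+1}^{n}\mathbf 1_{\{P_s\le\theta\}}-\ell_nF(\theta)\Big|\le n^{1/3}.$$

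**Lemma 2 (Frequency of Low Prices).** *Let $q\ge2$.*

*(i) Under $\mathbf P^\beta$ given $Y_n=y$, for all $\theta$ and $1\le\ell\le n$,*
$$\Big\|\sum_{s=n-\ell+1}^n\mathbf 1_{\{P_s\le\theta\}}-\ell F_\beta(\theta)\Big\|_q\le C_q(\sqrt\ell+|y|).$$

*(ii) Under the true law, $\mathbf P(\Omega_N^c)\le C_qN^{-q}$.*

The next lemma says that the policy accepts roughly the cheapest fraction $h/n$ of prices, as measured by the pessimistic law $F_\beta$.

**Lemma 3 (Thresholds Are Quantiles).** *Let $h\ge1$ and $|y|\le n^{1/6}$.*

*(i) For every $\beta$ and every $\theta$ in a compact subset of $(-\infty,\bar\theta)$,*
$$\big(M_n(h,y)-\theta\big)\big(h-\lfloor nF_\beta(\theta)\rfloor\big)\ge-Cn^{2/3}.$$

*(ii) If $h/n$ lies in a compact subset of $(0,\bar z)$, $\lambda$ is small enough and $n$ is large enough, then*
$$|M_n(h,y)-F_\beta^{-1}(h/n)|\le Cn^{-1/6}.$$

Low prices occur more often than this policy anticipates, so the *load* $Z_n=H_n/n$ drifts down. The drift is simplest in the coordinate
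$$\Lambda_\alpha(z)=\int_z^{z_0}\frac{du}{d_\alpha(u)} .$$

**Proposition 2 (Logarithmic Drift of the Load).** *Fix $z^-\in(0,z_0)$ and $\delta\in(0,1)$, and put $I=[z^-/2,(z_0+\bar z)/2]$. There are $\bar\lambda>0$ and $N_1$ with the following property. If $\lambda\le\bar\lambda$, $\alpha\in\mathcal A$, $N_1\le n\le T$ and $\lambda\log(T/n)\le\Lambda_\alpha(z^-)$, then on $\Omega_n$ we have $Z_n\in I$ and*
$$|\Lambda_\alpha(Z_n)-\lambda\log(T/n)|\le\delta\lambda\log(T/n)+Cn^{-1/6}.\tag{1}$$

For $\lambda=0$, this gives $Z_n^0=z_0+O(n^{-1/6})$ on $\Omega_n$. Hence $H_N^0\le H_r^0\le r$ on $\Omega_r$ for $\max\{N,N_1\}\le r\le T$. By Lemma 2(ii),
$$\sup_{T\ge N}\mathbf E\big[(H_N^0)^2\big]<\infty\qquad\text{for each fixed }N\ge0.\tag{2}$$

## 4 Practical Risk and Practical Cost

Let $\psi_n(z)$ be the practical risk of the risk-neutral policy with horizon $n$, initial shortage $\lfloor zn\rfloor$, and $Y_n$ distributed as $Y_\infty$. Define the *risk curve* $\Psi(z)=\limsup_n\psi_n(z)$.

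**Proposition 3 (The Risk Curve).** *The function $\Psi$ is strictly increasing on $(0,\bar z)$, and $\Psi(0+)=0$.*

In the next two theorems, $\beta_T=(\lambda_T,\alpha_T)$ denotes the time-homogeneous parameters used for horizon $T$, and $\alpha_T\to\alpha$ in $\mathcal A$. Both theorems also hold along subsequences of horizons.

**Theorem 1 (Risk-Aversion Acts as a Smaller Demand).** *If $\lambda_T\log T\to\Lambda_\alpha(z)$ for some $z\in(0,z_0]$, then*
$$\Psi(z-)\le\liminf_T\mathsf R_T(\beta_T)\le\limsup_T\mathsf R_T(\beta_T)\le\Psi(z+).$$

Thus $\mathsf R_T(\beta_T)\to\Psi(z)$ unless $z$ is one of the at most countably many jumps of $\Psi$. Taking $\lambda_T=0$ shows that $\Psi(z_0)$ is the limiting risk-neutral risk, with the same exception.

**Theorem 2 (Cost of Risk-Aversion).**

*(i) If $\lambda_T\to\lambda>0$, then $\liminf_T\,(J_T(\beta_T)-J_T^0)/T>0$.*

*(ii) If $\lambda_T\to0$ and $\liminf_T\lambda_T\log T>0$, then*
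$$\liminf_T\frac{J_T(\beta_T)-J_T^0}{\lambda_T^2\,T}\ge\frac{d_\alpha(z_0)^2}{2f(\theta_0)} .$$

*(iii) If $\lambda_T\log T\to\Lambda_\alpha(z)$ for some $z\in(0,z_0)$, then the ratio in (ii) converges to the right-hand side.*

## 5 The Best Degree of Dynamic Risk-Aversion

Fix a target $0<\varepsilon<\Psi(z_0-)$. By Proposition 3, such targets exist, and $z_\varepsilon=\sup\{z:\Psi(z)\le\varepsilon\}$ lies in $(0,z_0)$. Strict monotonicity gives
$$\Psi(z+)<\varepsilon\ \text{ for }z<z_\varepsilon,\qquad\Psi(z-)>\varepsilon\ \text{ for }z>z_\varepsilon.\tag{3}$$
Define the positive continuous function
$$K(\alpha)=\frac1{2f(\theta_0)}\left(\int_{z_\varepsilon}^{z_0}\frac{d_\alpha(z_0)}{d_\alpha(z)}\,dz\right)^2 .$$

**Theorem 3 (The Cost of Tuning).** *Suppose that Assumptions 1 and 2 hold and that $0<\varepsilon<\Psi(z_0-)$.*

*(i) As $T\to\infty$,*
$$\inf\big\{J_T(\beta):\beta\in[0,1]\times\mathcal A,\ \mathsf R_T(\beta)\le\varepsilon\big\}=J_T^0+\Big(\min_{\alpha\in\mathcal A}K(\alpha)+o(1)\Big)\frac{T}{\log^2T}.$$
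*If feasible parameters $\beta_T$ attain this expansion and $\alpha_T\to\alpha$ along a subsequence, then $\alpha$ minimizes $K$ and $\lambda_T\log T\to\Lambda_\alpha(z_\varepsilon)$ along that subsequence.*

*(ii) For each $\alpha\in\mathcal A$, there are $N$ and $\lambda$, independent of $T$, such that the nested policy $\pi$ with weights $\lambda_n=\lambda\mathbf 1_{\{n\le N\}}$ satisfies*
$$\mathsf R_T(\pi)\le\varepsilon\qquad\text{and}\qquad J_T(\pi)\le J_T^0+C_\varepsilon\qquad\text{for all }T\ge N.$$
*In particular, the value of the base model is $J_T^0+O(1)$.*

*Proof.* **Upper Bound in (i).** Let $\alpha$ minimize $K$, take $z\in(0,z_\varepsilon)$, and set $\lambda_T=\Lambda_\alpha(z)/\log T$. By Theorem 1 and (3), these parameters are feasible for large $T$. By Theorem 2(iii), their extra cost is asymptotic to
$$\frac{d_\alpha(z_0)^2\Lambda_\alpha(z)^2}{2f(\theta_0)}\cdot\frac T{\log^2T}.$$
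Now let $z\uparrow z_\varepsilon$.

**Lower Bound in (i).** Take feasible $\beta_T$. Every subsequence has a further subsequence along which $\alpha_T\to\alpha$, $\lambda_T\to\lambda$ and $\lambda_T\log T\to\sigma\in[0,\infty]$.

If $\sigma<\Lambda_\alpha(z_\varepsilon)$, then $\sigma=\Lambda_\alpha(z)$ for some $z\in(z_\varepsilon,z_0]$. Theorem 1 and (3) then contradict feasibility. Hence $\sigma\ge\Lambda_\alpha(z_\varepsilon)>0$. Theorem 2(i) if $\lambda>0$, and Theorem 2(ii) if $\lambda=0$, give
$$\liminf_T\frac{J_T(\beta_T)-J_T^0}{T/\log^2T}\ge\frac{d_\alpha(z_0)^2\sigma^2}{2f(\theta_0)}\ge K(\alpha).$$
This proves the expansion. To attain it, the last inequality must be an equality and $K(\alpha)$ must be minimal, which proves the statement about the parameters.

**Risk in (ii).** Fix $0<z<z_\varepsilon$ and $z_0<z_1<\bar z$, and put
$$\lambda=\frac1{\log N}\int_z^{z_1}\frac{du}{d_\alpha(u)} .$$
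By Proposition 1(iii), $\pi$ charges in every state in which the risk-neutral policy charges. Thus $H_N\le H_N^0$. By Proposition 2 and Lemma 2(ii), $\mathbf P(H_N^0>z_1N)\to0$ as $N\to\infty$, uniformly in $T\ge N$.

From period $N$ on, $\pi$ is the time-homogeneous policy of horizon $N$. Its risk from shortage at most $z_1N$ is at most its risk from $\lfloor z_1N\rfloor$. For any choice of $T=T(N)\ge N$, the variables $Y_N$ form a regular start. Theorem 1, with horizon $N$ and with $z_1$ in place of $z_0$, therefore gives
$$\limsup_N\,\sup_{T\ge N}\mathsf R_T(\pi)\le\Psi(z+)<\varepsilon .$$
Fix $N$ large enough that $\lambda\le1$ and the supremum is at most $\varepsilon$.

**Cost in (ii).** Let $J'_T$ denote expected cost when $\xi_{N-1},\dots,\xi_{-1}$ have density $w_{(\lambda,\alpha)}$ and the other innovations have density $w$. By Proposition 1(i), $\pi$ minimizes $J_T'$. With $\pi^0$ the risk-neutral policy, it follows that
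$$J_T(\pi)-J_T^0\le|J_T(\pi)-J'_T(\pi)|+|J'_T(\pi^0)-J_T(\pi^0)| .$$
The two laws agree through period $N$, so the energy costs of periods $T,\dots,N$ cancel in each difference. For either policy, the remaining cost is at most $\sum_{n=1}^{N-1}|P_n|+\Gamma(H_N^0,Y_{-1})$ in absolute value. By (2), its expectation under either law is bounded uniformly in $T$. ∎

**Corollary 1 (Independent Prices).** *In the setting of Theorem 3, suppose that $a=0$ and $g$ is constant. Then $K$ is nondecreasing in $\alpha$ and strictly increasing on $[z_\varepsilon,z_0]$, with*
$$2f(\theta_0)K(\alpha)=\begin{cases}(1-z_0)^2\log^2\dfrac{1-z_\varepsilon}{1-z_0},&\alpha\le z_\varepsilon,\\[2mm] z_0^2\log^2\dfrac{z_0}{z_\varepsilon},&\alpha\ge z_0.\end{cases}$$

*Proof.* Only the term $i=0$ of $D_\alpha$ is nonzero, so
$$d_\alpha(z)=z-\frac{(z-\alpha)^+}{1-\alpha}=\min\Big\{z,\frac{\alpha(1-z)}{1-\alpha}\Big\}.$$
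For $z<z_0$, the ratio $d_\alpha(z_0)/d_\alpha(z)$ equals $(1-z_0)/(1-z)$ when $\alpha\le z$, and $z_0/z$ when $\alpha\ge z_0$. In between, it equals $\alpha(1-z_0)/((1-\alpha)z)$, which increases strictly in $\alpha$. Integrating over $z\in[z_\varepsilon,z_0]$ completes the proof. ∎

## 6 Insights and Discussion

Equation (1) explains the gap. Each halving of the remaining time advances $\Lambda_\alpha(Z_n)$ by about $\lambda\log2$, whether it takes ten periods or ten thousand. The cost of distorted thresholds, however, is paid in every period. A time-homogeneous measure therefore incurs nearly all of its cost in the first few halvings, which supply a vanishing share of the drift.

Theorem 1 also gives $\lambda$ a practical meaning. For independent, identically distributed prices and $\alpha\ge z_0$, we have $\Lambda_\alpha(z)=\log(z_0/z)$. A weight of order $1/\log T$ then affects the customer's risk as if the charging demand had been multiplied by $T^{-\lambda}$.

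The level matters as well. In Corollary 1, take $z_0=1/2$ and a target for which $z_\varepsilon=0.05$. Tuning with $\alpha=0.9$ then costs asymptotically $(\log10/\log1.9)^2\approx13$ times as much as tuning with $\alpha=0.05$.

The results have limits. They are asymptotic, and we give no error bound for short reservations. They do not cover levels $\alpha$ that tend to $0$ or $1$ with $T$. The tolerance $j$ is fixed, since by (2) a tolerance proportional to $T$ is already met by the risk-neutral policy with probability tending to one. Finally, we have no closed form for $\Psi$, although it depends only on the risk-neutral problem.

## 7 Conclusion

In the on/off charging model studied here, time-homogeneous nested mean-CVaR can meet a fixed service target below the risk-neutral risk, but at an extra cost of order $T/\log^2T$. The base model meets the same target at bounded extra cost. No search over $(\lambda,\alpha)\in[0,1]\times\mathcal A$ removes this gap, whereas confining risk-aversion to the end of the reservation reduces it to $O(1)$.

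## Appendix A: Proofs

Since $w_\beta\le Cw$, the distorted innovations have uniformly bounded densities and moments. We can couple $\xi$ with a variable $\xi^+\ge\xi$ distributed as $\xi$ given $\xi>\mathrm{VaR}_\alpha(\xi)$. Replacing $\xi$ by $\xi^+$ independently with probability $\lambda$ produces density $w_\beta$ and raises the mean by at most $C\lambda$.

### Proof of Proposition 1

Because $x\ge0$, induction shows that the value functions are nondecreasing and Lipschitz in $y$. For any such function $\varphi$,
$$\mathrm{CVaR}_\alpha[\varphi(\xi)]=\mathbf E[\varphi(\xi)\mid\xi>\mathrm{VaR}_\alpha(\xi)].$$
This proves (i).

With expectations taken under the distorted densities,
$$M_1(h,y)=p_{\rm ref}\big[1+\gamma_H(2h-1)+\mathbf E\,\gamma_Y(a^2y+a\xi_0+\xi_{-1})\big],$$
which satisfies (ii) and (iii). Also,
$$V_n(h,y)=\tilde V_n(h,y)-\big(M_n(h,y)-g_n-y\big)^+.\tag{4}$$
If $M_n$ is nondecreasing in $h$, taking differences in (4) gives
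$$M_{n+1}(h,y)=\mathbf E\,\operatorname{median}\{M_n(h-1,Y),\ g_n+Y,\ M_n(h,Y)\},\qquad Y=ay+\xi_n .$$
The median is monotone and nonexpansive in the supremum norm. By induction, the integrand is nondecreasing in $h$ and $Y$ and is $1$-Lipschitz in $Y$. This proves (ii). The coupling above then shows that each step preserves $M_n\ge M_n^0$ and increases the supremum of the difference by at most $C\max_s\lambda_s$. This proves (iii). ∎

### Proof of Lemma 1

Change the densities of $\xi^{(0)},\xi^{(1)},\dots$ from $w$ to $w_\beta$, one at a time. Telescoping gives
$$F(\theta)-F_\beta(\theta)=\lambda\sum_{i\ge0}e_i^\lambda(\theta).$$
Here $e_i^\lambda(\theta)$ is the decrease in $\mathbf P(P_\infty\le\theta)$ caused by replacing $\xi^{(i)}$ with $\xi^+$, when the first $i$ innovations have density $w_\beta$ and the rest have density $w$. Note that $D_\alpha=\sum_ie_i^0$.

The coupling and the bounded density of $\xi^{(0)}$ give $0\le e_i^\lambda\le Ca^i$. The law of the first $i$ innovations changes by at most $i\lambda$ in total variation, so $|e_i^\lambda-e_i^0|\le i\lambda$. Therefore
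$$\sup_{\theta,\alpha}|F-F_\beta-\lambda D_\alpha|\le\lambda\sum_i\min\{Ca^i,i\lambda\}=o(\lambda).$$
Each $e_i^0$ is jointly continuous in $(\alpha,\theta)$, and the series converges uniformly. Hence $D_\alpha$ is bounded and continuous. It follows that $F_\beta^{-1}\to F^{-1}$ uniformly on compact subsets of $(0,1)$. Evaluating the last display at $F_\beta^{-1}(z)$ proves (iii).

The term $e_0^\lambda$ does not depend on $\lambda$. It is strictly positive, because the distribution function of $\xi^+$ is everywhere strictly below that of $\xi$. This gives $D_\alpha>0$ and the lower bound in (i).

Finally, the density of $F_\beta$ is $\mathbf E^\beta w_\beta(\theta-g_U-aY_\infty)$. It is uniformly bounded above. For $\lambda\le1/2$ it is bounded below on compact sets, because $w_\beta\ge w/2$ and the laws of $Y_\infty$ are tight. ∎

### Proof of Lemma 2

(i) For $r>s$, the map $y\mapsto\mathbf P^\beta(P_s\le\theta\mid Y_r=y)$ is Lipschitz with constant $Ca^{r-s}$, since $\xi_s$ has bounded density. Comparison with a stationary start shows that the sum has mean $\ell F_\beta(\theta)+O(1+|y|)$.

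Now reveal the innovations in chronological order. By the same Lipschitz bound, the Doob martingale of the sum changes by at most $C(1+|\xi_r|)$ when $\xi_r$ is revealed. For martingale differences $X_r$ and $q\ge2$, Burkholder's (1973) inequality gives
$$\Big\|\sum_r X_r\Big\|_q\le C_q\Big(\sum_r\|X_r\|_q^2\Big)^{1/2}.$$
The centered sum thus has norm at most $C_q\sqrt\ell$.

(ii) All moments of $Y_n$ are uniformly bounded. By monotonicity, the supremum in the definition of $\Omega_N$ exceeds the maximum over the points $F^{-1}(i/\ell_n)$, $0<i<\ell_n$, by at most one. By (i), the deviation at each of these points has $L^r$ norm at most $C_rn^{1/4}$ for every $r\ge2$. By Markov's inequality, the conditions at index $n$ fail with probability at most $C_rn^{1/2-r/12}$. Choose $r$ large and sum over $n\ge N$. ∎

### Proof of Lemma 3

For any $\theta$ and any policy that starts from shortage $h$, the total cost equals
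$$\theta h-\sum_s(\theta-P_s)^++\sum_s|P_s-\theta|\,\big|x_s-\mathbf 1_{\{P_s\le\theta\}}\big|+\big[\Gamma(H_0,Y_{-1})-\theta H_0\big].\tag{5}$$
The last bracket is at least $-C$ when $\theta$ lies in a compact subset of $(-\infty,\bar\theta)$.

(i) Work under $\mathbf P^\beta$ given $Y_n=y$, over periods $n-1,\dots,1$. Put $G=\mathbf E^\beta\sum_s(\theta-P_s)^+$. Proposition 1(i) and (5) give
$$\tilde V_n(h,y)-\theta h\ge-G-C .$$

Let $h'=\lfloor nF_\beta(\theta)\rfloor\le n-1$. From shortage $h'$, use the following policy until the battery is full: charge whenever $P_s\le\theta$ or the shortage equals the number of remaining periods. This policy ends with $H_0=0$.

Let $S$ be the number of periods with $P_s\le\theta$. If $S\ge h'$, the policy charges only in such periods and skips $S-h'$ of them. If $S<h'$, it charges in all of them and in $h'-S$ others. So it departs from the rule $\mathbf 1_{\{P_s\le\theta\}}$ exactly $|S-h'|$ times. Lemma 2(i) gives $\|S-h'\|_2\le C\sqrt n$, and bounded sixth moments give $\|\max_s|P_s-\theta|\|_2\le|y|+Cn^{1/6}$. By (5) and the Cauchy–Schwarz inequality,
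$$\tilde V_n(h',y)-\theta h'\le-G+Cn^{2/3}.$$

Since $M_n$ is nondecreasing in $h$, we have $\tilde V_n(h,y)-\tilde V_n(h',y)\le M_n(h,y)(h-h')$. Subtracting the two bounds proves (i).

(ii) Apply (i) with $\theta=F_\beta^{-1}(h/n)-n^{-1/6}$. For small $\lambda$ and large $n$, Lemma 1 shows that $\theta$ lies in a fixed compact subset of $(-\infty,\bar\theta)$ and that $h-\lfloor nF_\beta(\theta)\rfloor\ge cn^{5/6}$. Hence $M_n(h,y)\ge\theta-Cn^{-1/6}$. The choice $\theta=F_\beta^{-1}(h/n)+n^{-1/6}$ gives the upper bound in the same way. ∎

### Proof of Proposition 2

Decrease $\delta$ if necessary so that $(1+2\delta)\Lambda_\alpha(z^-)\le\Lambda_\alpha(z^-/2)$ for all $\alpha\in\mathcal A$. Note that $|Z_{s-1}-Z_s|\le1/(s-1)$ whenever $Z_s\in[0,1]$.

**The Estimate.** Suppose first that $Z_s\in I$ for all $s\in[n,T]$. Starting from $r=T$, divide time into blocks that lead from $r$ to $r'=r-\ell_r$. Consider a block with $r'\ge n$.

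Within this block, the load varies by $O(r^{-1/2})$. By Lemmas 1(ii) and 3(ii), on $\Omega_n$ every threshold used in the block lies within $Cr^{-1/6}$ of $\theta=F_\beta^{-1}(Z_r)$. The number $X$ of purchases therefore lies between the numbers of prices at most $\theta-Cr^{-1/6}$ and at most $\theta+Cr^{-1/6}$. The bound defining $\Omega_n$ is uniform in the price level, so
$$X=\ell_r\big[F(\theta)+O(r^{-1/6})\big].$$
By Lemma 1(iii),
$$Z_{r'}-Z_r=\frac{\ell_rZ_r-X}{r'}=-\frac{\ell_r}{r'}\big[\lambda d_\alpha(Z_r)+o(\lambda)+O(r^{-1/6})\big].$$
The function $d_\alpha$ is positive and uniformly continuous on $\mathcal A\times I$. For small $\bar\lambda$ and large $N_1$, the mean value theorem thus gives
$$\big|\Lambda_\alpha(Z_{r'})-\Lambda_\alpha(Z_r)-\lambda\log(r/r')\big|\le\delta\lambda\log(r/r')+C\ell_rr^{-7/6}.$$
Over all blocks, the last terms sum to at most $C\sum_{s>n}s^{-7/6}\le Cn^{-1/6}$. The final incomplete block contributes $O(n^{-1/2})$, and $\Lambda_\alpha(Z_T)=O(1/T)$. This proves (1).

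**Containment.** We use downward induction, starting from $Z_T\in I$. Suppose that the load has stayed in $I$ through period $s>n$. Then (1) at $s$ gives
$$-CN_1^{-1/6}\le\Lambda_\alpha(Z_s)\le(1+\delta)\Lambda_\alpha(z^-)+CN_1^{-1/6}.$$
For large $N_1$, this keeps $Z_s$ a fixed distance from both endpoints of $I$. The next step has size at most $1/N_1$, so $Z_{s-1}\in I$. ∎

### Proof of Proposition 3

Throughout this proof, the policy is risk-neutral and $(Y_n)$ is stationary.

**Strict Monotonicity.** Let $z<z'$. Run the policy on the same prices from $\lfloor zT\rfloor$ and $\lfloor z'T\rfloor$, obtaining shortages $H_n\le H_n'$. By Proposition 2 and Lemma 2(ii), there is an $N$ such that, for every $T>N$, the event
$$\{H_N+j<H_N'\le N,\ |Y_{N+1}|\le N\}$$
has probability at least $1/2$. This event is determined by $Y_T,\dots,Y_{N+1}$.

Condition on any history in this event. Since $w$ is continuous and positive, the following occurs with probability at least some $c_N>0$: the first $H_N$ of $Y_N,\dots,Y_1$ lie below all the cutoffs $y_n(h)$ with $1\le n,h\le N$, and the rest lie above all of them. In that case $H_0=0$ and $H_0'>j$. Hence $\psi_T(z')\ge\psi_T(z)+c_N/2$ for all $T>N$, and $\Psi(z')>\Psi(z)$.

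**The Limit at Zero.** We estimate the value of extra time in two ways. Fix $z\le z_0$ and a positive multiple $k$ of $m$. Put $h=\lfloor zn\rfloor$ and $W_s=\mathbf EV_s(h,Y_s)$. By (4),
$$W_{s-1}-W_s=\mathbf E\big(M_s(h,Y_s)-P_s\big)^+ .$$
For $n<s\le n+k$, Lemma 3(ii) gives $M_s(h,Y_s)\to F^{-1}(z)$ in probability as $n\to\infty$. Together with Proposition 1(ii), it also gives $|M_s(h,y)|\le C_z+|y|$ for large $n$. Therefore
$$\lim_n\,(W_n-W_{n+k})=k\,\mathbf E\big(F^{-1}(z)-P_\infty\big)^+.\tag{6}$$

By periodicity, $W_{n+k}$ is also the optimal cost when we start in period $n$ and postpone the deadline by $k$ periods. In that problem, follow the original policy through period $1$. Then buy one more unit in period $0$ if $H_0>0$ and $P_0\le0$. This purchase saves at least $p_{\rm ref}$, so
$$\mathbf P(H_0>0,\,P_0\le0)\le\frac{W_n-W_{n+k}}{p_{\rm ref}}+\mathbf E\big[H_0\big(\gamma_Y(Y_{-1-k})-\gamma_Y(Y_{-1})\big)\big].\tag{7}$$

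Both $H_0$ and $\gamma_Y(Y_{-1})$ are nondecreasing functions of the independent variables $Y_n,\xi_{n-1},\dots,\xi_{-1}$. Square-integrable functions of this kind have nonnegative covariance (Esary et al., 1967). Thus
$$\mathbf E[H_0\gamma_Y(Y_{-1})]\ge\mathbf EH_0\,\mathbf E\gamma_Y(Y_\infty).$$
On the other hand, conditioning on the history through period $1$ gives
$$\mathbf E[H_0\gamma_Y(Y_{-1-k})]\le\mathbf EH_0\,\mathbf E\gamma_Y(Y_\infty)+Ca^k\,\mathbf E[H_0(1+|Y_1|)].$$
By (2) and monotonicity in the initial shortage, the last expectation is bounded uniformly in $n$ and $z\le z_0$. So the last term of (7) is at most $Ca^k$. Using (6), letting $z\downarrow0$ and then letting $k\to\infty$, we obtain
$$\lim_{z\downarrow0}\limsup_n\mathbf P(H_0>0,\,P_0\le0)=0 .$$

Finally, $\xi_0$ is independent of $(H_0,Y_1)$, so for every $b$,
$$\mathbf P(H_0>0)\le\mathbf P(Y_1>b)+\frac{\mathbf P(H_0>0,\,P_0\le0)}{\mathbf P(g_0+ab+\xi\le0)}.$$
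Hence $\Psi(0+)\le\mathbf P(Y_\infty>b)$, which tends to zero as $b\to\infty$. ∎

### Proof of Theorem 1

Fix a small $\eta>0$. Apply Proposition 2 with $z^-<z$ and $\delta$ small. For every sufficiently large $N$, and then for all sufficiently large $T$, we have $|Z_N-z|\le\eta$ on $\Omega_N$.

Let $r_T(u)$ be the risk of policy $\beta_T$ when its shortage is reset to $\lfloor uN\rfloor$ in period $N$. Since runs never cross,
$$r_T(z-\eta)-\mathbf P(\Omega_N^c)\le\mathsf R_T(\beta_T)\le r_T(z+\eta)+\mathbf P(\Omega_N^c).$$

We claim that $r_T(u)\to\psi_N(u)$ for fixed $N$. By Proposition 1(ii) and (iii), the finitely many relevant cutoffs converge to the risk-neutral ones. Replacing $Y_T$ by an independent copy of $Y_\infty$ makes the process stationary. It changes $Y_N,\dots,Y_1$ by amounts that tend to zero in probability. The stationary variables have densities, so they equal a cutoff with probability zero. All $N$ decisions therefore agree with the stationary risk-neutral decisions with probability tending to one. This proves the claim.

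Now let $T\to\infty$, take the upper limit as $N\to\infty$ using Lemma 2(ii), and let $\eta\downarrow0$. ∎

### Proof of Theorem 2

Apply (5) with $\theta=\theta_0$ over the whole reservation. Since $H_T=\lfloor TF(\theta_0)\rfloor$, the two bounds in the proof of Lemma 3(i) give
$$J_T^0=\theta_0H_T-\sum_n\mathbf E(\theta_0-P_n)^++O(T^{2/3}).$$
Writing $Q_n=|P_n-\theta_0|\,|x_n-\mathbf 1_{\{P_n\le\theta_0\}}|$, we obtain
$$J_T(\beta_T)-J_T^0=\sum_{n=1}^T\mathbf EQ_n+\mathbf E[\Gamma(H_0,Y_{-1})-\theta_0H_0]+O(T^{2/3}).\tag{8}$$
The middle term is at least $-C$.

For $n<T$, the density of $P_n$ is $f_n(\theta)=\mathbf Ew(\theta-g_n-aY_{n+1})$. These densities are uniformly bounded, uniformly Lipschitz, and uniformly positive on compact sets. Their averages over $m$ consecutive periods converge to $f$ as $T-n\to\infty$. Below, $M_n$ stands for $M_n(H_n,Y_n)$.

**Part (i).** By Lemma 1(i), there is an $\eta>0$ such that $\theta_0+2\eta<\bar\theta$ and $F_{\beta_T}(\theta_0+2\eta)\le z_0-3\eta$ for large $T$. For $n\ge(1-\eta)T$, we have $H_n\ge(z_0-\eta)T-1$, and hence
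$$H_n-nF_{\beta_T}(\theta_0+2\eta)\ge\eta T .$$
For large $T$, Lemma 3(i) gives $M_n\ge\theta_0+\eta$ whenever $|Y_n|\le n^{1/6}$. In particular, the policy charges whenever $P_n\in(\theta_0,\theta_0+\eta]$. Thus $\mathbf EQ_n\ge c$ for $(1-\eta)T\le n<T$, and (8) proves (i).

**Part (ii).** Write $\lambda=\lambda_T$ and $d=d_\alpha(z_0)$, and fix $v\in(0,1)$. Note that $T^{-1/6}=o(\lambda)$. On $\Omega_{\lceil vT\rceil}$, Proposition 2 with $\delta$ arbitrarily small gives
$$Z_n=z_0+\lambda d\log(n/T)+o(\lambda),\qquad vT\le n\le T .$$
Lemmas 1(iii) and 3(ii) give $F(M_n)=Z_n+\lambda d+o(\lambda)$. Therefore
$$M_n=\theta_0+u_n+o(\lambda),\qquad u_n=\frac{\lambda d}{f(\theta_0)}\big(1+\log(n/T)\big).$$
These errors have deterministic bounds that are uniform in $n$.

The variable $Q_n$ equals $|P_n-\theta_0|$ when $P_n$ lies between $\theta_0$ and $M_n$, and is zero otherwise. Bounding $M_n$ by deterministic levels on the good event, and using Lemma 2(ii) on its complement, yields
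$$\mathbf EQ_n=\tfrac12f_n(\theta_0)u_n^2+o(\lambda^2),\qquad vT\le n<T.$$
Summing gives
$$\sum_{n\ge vT}\mathbf EQ_n=\lambda^2T\left[\frac{d^2}{2f(\theta_0)}\int_v^1(1+\log x)^2dx+o(1)\right].\tag{9}$$
Since $\int_0^1(1+\log x)^2dx=1$ and $T^{2/3}=o(\lambda^2T)$, part (ii) follows from (8) by letting $v\downarrow0$.

**Part (iii).** It remains to bound the terms discarded in part (ii). Let $N=\lceil T^{1/4}\rceil$. Proposition 2, with $z^-<z$, applies to every $n\in[N,T]$ for large $T$. Together with Lemmas 1(iii) and 3(ii), it shows that on $\Omega_N$,
$$|M_n-\theta_0|\le C\lambda\big(1+\log(T/n)\big)+Cn^{-1/6},\qquad H_0\le N .$$
By Lemma 2(ii) and the Cauchy–Schwarz inequality, the event $\Omega_N^c$ contributes $O(1)$ to (8). The periods $n<N$ contribute $O(N)$, and the middle term of (8) is $O(N^2)$. Since the densities $f_n$ are bounded,
$$\sum_{N\le n<vT}\mathbf EQ_n\le C\lambda^2T\int_0^v(1-\log x)^2dx+CT^{2/3}.$$
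Combine this with (8) and (9), let $T\to\infty$, and then let $v\downarrow0$. ∎
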